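# A Short Proof of the Hierarchical Clustering Oracle Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapralov, Kumar, Lattanzi and Mousavifar [SODA'23] proved that the cluster hierarchy of a $(k,\gamma)$-hierarchically clusterable regular graph can be queried in time $\approx \mathrm{poly}(k)\cdot n^{1/2+O(\gamma)}$. The relative error in each cluster is proportional to the bound on its outer conductance. Their theorem assumes $O(\log k)$ levels, balanced splits and a sufficiently small constant $\gamma$.

We give a short, self-contained proof under the same assumptions. The oracle stores a tree of representative vertices, and a query repeatedly moves to the child that is nearest in the spectral embedding. The proof needs no subgraph projections, matrix concentration, clusterability tester or previously constructed dot product oracle. It also improves the dependence of the error on the balance parameter and uses only $\mathrm{poly}(k,\log(nd))$ random bits on $d$-regular graphs.

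## 1 Introduction

A clustering oracle reports the cluster of a vertex after inspecting a small part of the graph. Such oracles grew out of expansion testing [GR11], and are usually studied on graphs that split into $k$ expanders with sparse boundaries [CKK+18, GKL+21, KKW26].

Kapralov, Kumar, Lattanzi and Mousavifar [KKLM23] extended them to nested partitions in which conductances grow by a factor of $1/\gamma$ per level. They proved the following.

**Theorem 1** (Informal version of Theorem 2)**.** *Consider regular $(k,\gamma)$-hierarchically clusterable graphs with $O(\log k)$ levels, balanced splits and base clusters of constant inner conductance. If $\gamma$ is a small enough constant, an oracle with preprocessing and query time $\approx k^{O(1)}n^{1/2+O(\gamma)}$ recovers every cluster, with relative error proportional to the bound on its outer conductance.*

The original proof is long. For each cluster it constructs a low-dimensional subspace and shows that the subspace is stable under misclassification, sampling and estimation errors. It also relies on the dot product oracle of [GKL+21] and the tester of [CKK+18]. This suggests a question:

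> Do plain Euclidean distances in the spectral embedding suffice to recover the hierarchy?

We show that they do. Beyond elementary linear algebra and probability, the only result we use without proof is Cheeger's inequality.

### 1.1 Problem Statement and Main Definitions

Let $G=(V,E)$ be a $d$-regular graph on $n$ vertices, possibly with loops and parallel edges. An algorithm may ask for the $i$-th neighbor of any vertex. The definitions below are those of [KKLM23], with the balance assumption and the constant in the outer conductance written out.

**Definition 1** (Conductance)**.** For nonempty $S\subseteq V$ let
$$\phi_{\rm out}(S)=\frac{|E(S,V\setminus S)|}{d|S|},\qquad \phi_{\rm in}(S)=\min_{Q\subseteq S,\ 0<|Q|\le |S|/2}\frac{|E(Q,S\setminus Q)|}{d|Q|},$$
with $\phi_{\rm in}(S)=1$ if $|S|=1$.

**Definition 2** (Hierarchically clusterable graphs)**.** Fix a constant $C_0\ge1$ and let $\beta,\varphi,\gamma\in(0,1)$. Put $\varphi_h=\gamma^{H-h}\varphi$ for $h\in[H]$, and let $0\le\varphi_0\le\gamma\varphi_1$. We call $G$ *$(k,\gamma)$-hierarchically clusterable* if $V$ has nested partitions $\mathcal P^0=\{V\},\mathcal P^1,\dots,\mathcal P^H$ with $|\mathcal P^H|=k$ such that, for all $h\in[H]$, every $S\in\mathcal P^h$ with parent $U\in\mathcal P^{h-1}$ satisfies
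$$\phi_{\rm in}(S)\ge\varphi_h,\qquad \phi_{\rm out}(S)\le C_0\varphi_{h-1},\qquad |S|\ge\beta|U|.$$

The members of $\mathcal P^H$ are the *base clusters*. Every other cluster has between $1$ and $1/\beta$ children.

**Definition 3** (Hierarchical clustering oracle)**.** A nested family $\widehat{\mathcal P}$ is a *$D$-approximation* of $\mathcal P$ if there is a parent-preserving bijection $S\mapsto\widehat S$ with
$$|S\triangle\widehat S|\le D\varphi_{h-1}|S|\qquad\text{for all } h\in[H],\ S\in\mathcal P^h.$$
A *$D$-approximate hierarchical clustering oracle* is a randomized algorithm that, with high probability, answers all queries according to a single $D$-approximation determined by $G$ and its random seed.

### 1.2 Main Result

The algorithm is given $n,d,H,\beta,\varphi,\gamma$ and $C_0$. Constants in $O(\cdot)$ depend only on $C_0$, and $\widetilde O(\cdot)$ also hides powers of $\log(nd)$.

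**Theorem 2.** *There is $c=c(C_0)>0$ such that the following holds whenever $k\ge2$ and $\gamma\le c\beta^8\varphi^2$. The $(k,\gamma)$-hierarchically clusterable graphs have a $D$-approximate hierarchical clustering oracle with $D=300C_0/(\beta\varphi^2)$ that*

- *has preprocessing time, query time and space $\widetilde O\big(\gamma^{-O(H)}\,n^{1/2+O(\gamma/(\beta^2\varphi^2))}\big)$;*
- *uses $\widetilde O(\gamma^{-O(H)})$ random bits and succeeds with probability at least $1-n^{-100}$.*

**Remark 1.** This implies the main theorem of [KKLM23] (Theorem 2 there). That theorem assumes that $H=O(\log k)$ and that $\gamma$ is at most a small constant times $\min(\varphi^{20},\beta^{30})$, a quantity bounded by $\beta^8\varphi^2$. It gives $D=O(\beta^{-4}\varphi^{-2})$, time and space $\widetilde O((dk)^{O(1)}n^{1/2+O_{\beta,\varphi}(\gamma)})$, and $\widetilde O(k^{O(1)}n^{O_{\beta,\varphi}(\gamma)})$ random bits. As in [KKLM23, Section 4.10.4], the factor $\gamma^{-O(H)}$ is then written as $k^{O(1)}$, with an exponent that depends on the constant $\gamma$.

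The *Dasgupta cost* [Das16] of a rooted tree with leaf set $V$ is the sum, over all edges of $G$, of the number of leaves below the lowest common ancestor of the two endpoints. We turn $\widehat{\mathcal P}$ into such a tree by attaching each vertex to its level-$H$ cluster.

**Corollary 1.** *In the setting of Theorem 2, assume also that $\phi_{\rm in}(V)\ge\varphi_0$. When the oracle succeeds, its tree has Dasgupta cost $O(\beta^{-2}\varphi^{-2})$ times the optimum.*

Under the same extra assumption, [KKLM23] obtains the factor $O(\beta^{-7}\varphi^{-2})$.

### 1.3 Related Work

**Relation to the original proof.** We know of no proof of the theorem other than the one in [KKLM23], and we keep three of its ideas:

- the spectral gap of a cluster is linear in its conductance;
- low eigenvectors should be compared with their averages on *base* clusters;
- representatives can be found top-down by testing for dense balls.

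We prove everything we need about these ideas. The main new steps are Lemmas 1 and 4. Lemma 1 replaces the joint induction in Sections 4.3–4.4 of [KKLM23]. Lemma 4 makes subgraph projections unnecessary, and with them Sections 4.6, 4.7, 4.9 and Appendices D and E of that paper.

**Relation to work on $k$-clusterable graphs.** Sublinear access to spectral dot products is due to [GKL+21]. Kapralov, Kochetkova and Wrzos-Kaminska [KKW26] introduced the method we follow, which is to apply a polynomial with small coefficients to the walk matrix and estimate its monomials by counting collisions. Their Chebyshev construction loses a logarithmic factor in the exponent of $n$, which Theorem 2 does not allow. Kapralov and Kochetkova [KK26] use a weighted binomial filter to handle arbitrary noise.

Both of these papers need the outer conductance to be below the square of the inner conductance, which can fail at the upper levels of a hierarchy. Our filter is the classical majority polynomial (see [BNRW07]). Applying it to a suitable power of the walk matrix avoids the logarithmic loss.

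**Other borrowed ideas.** Approximation by step functions underlies the improved Cheeger inequality of [KLL+13]. Lemma 2(b) is a standard consequence of a spectral gap [PSZ17, GKL+21]. Polynomial approximation is a known way to prove off-diagonal decay of spectral projectors [BBR13], and Lemma 4 adapts it to distance in the cluster tree. Collision counting goes back to [GR11]. Walks with limited independence appear in [GKL+21, KKLM23], and we generate them with the standard subset-sum construction. Corollary 1 uses the charging argument of [CC17], as does [KKLM23].

## 2 Technical Overview

Fix a level $h$ and let $\Pi$ project onto the bottom $|\mathcal P^h|$ eigenvectors of the Laplacian. Embed a vertex $x$ as $f_x=\Pi\mathbb 1_x$. If no edges joined different clusters, then $f_x$ would be the uniform distribution $\mu_S$ on the cluster $S$ containing $x$.

**One direction at a time.** Averaging a function on base clusters changes it very little if its energy is low. Lemma 1 shows that the averaged function is nearly constant on each level-$h$ cluster, at every vertex. This gives the linear spectral gap. It also shows that, along any fixed direction, only an $O(\varphi_{h-1})$ fraction of a cluster is far from its center. Deciding which of two representatives is nearer depends on a single direction. Nearest-representative classification therefore has the required error, provided the representatives are close to the centers.

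**Good representatives are plentiful.** Summing the directional bound over all directions loses a factor of $|\mathcal P^h|$. A priori, the whole loss could fall on one cluster, leaving none of its vertices near its center. This is why [KKLM23] projects onto small subspaces. Lemma 4 shows that it does not happen. There are at most $\beta^{-j}$ clusters whose common ancestor with $S$ is $j$ levels up, and the influence of each on $S$ decays much faster than $\beta^j$.

**One polynomial, used twice.** The majority polynomial of degree $2j-1$ approximates $\Pi$ by a combination of walk matrices, with error exponentially small in $j$. Taking $j$ to be the tree distance proves the decay just mentioned. Taking $j\approx\gamma\log n+\log k$ lets us estimate distances by counting collisions.

## 3 Preliminaries

Let $L=I-A_G/d$ be the normalized Laplacian and $M=I-L/2$ the lazy walk matrix. The matrix $M$ is symmetric and stochastic, with spectrum in $[0,1]$. Norms are Euclidean for vectors and operator norms for matrices. For $f\in\mathbb R^V$ and $S\subseteq V$ put
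$$\|f\|_S^2=\sum_{x\in S}f(x)^2,\qquad \mathcal E_S(f)=\frac1d\sum_{\{x,y\}\in E,\ x,y\in S}(f(x)-f(y))^2 .$$
Then $\mathcal E_V(f)=\langle f,Lf\rangle$, the map $\sqrt{\mathcal E_S}$ is a seminorm, and $\mathcal E_S(f)\le2\|f\|_S^2$.

Cheeger's inequality [AM85, Alo86] states that $\|f-a\|_S^2\le 2\mathcal E_S(f)/\phi_{\rm in}(S)^2$, where $a$ is the mean of $f$ on $S$. Let $\bar f$ be obtained by averaging $f$ on each base cluster. Summing over the base clusters inside any cluster $S$ gives
$$\|f-\bar f\|_S^2\le\frac{2}{\varphi^2}\mathcal E_S(f),\qquad\text{and hence}\qquad \sqrt{\mathcal E_S(\bar f)}\le\frac3\varphi\sqrt{\mathcal E_S(f)}.\tag{1}$$

For a level $h\in[H]$, which we usually omit from the notation, define
$$\lambda=2C_0\varphi_{h-1},\qquad \sigma=\frac{\beta^2\varphi^2\varphi_h}{40},\qquad \varepsilon=\frac{80C_0\gamma}{\beta^2\varphi^2}.$$
Thus $\lambda\le2C_0\gamma\varphi_h=\varepsilon\sigma$. By the choice of $c$, we may assume throughout that $\varepsilon/\beta^6$ is below any required absolute constant.

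Let $B$ be the orthogonal projector that averages a function on each cluster of $\mathcal P^h$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $L$ with eigenvalue at most $\lambda$. The *embedding* of $x\in V$ and the *center* of $S\in\mathcal P^h$ are
$$f_x=\Pi\mathbb 1_x,\qquad \mu_S=\mathbb 1_S/|S|.$$
Distinct children $S,T$ of a cluster $U$ satisfy
$$\|\mu_S-\mu_T\|^2=\frac1{|S|}+\frac1{|T|}\ge\frac4{|U|}.\tag{2}$$

## 4 Recovering Hierarchically Clusterable Graphs

Throughout this section the hypotheses of Theorem 2 are in force.

### 4.1 Algorithm

The algorithm accesses $G$ only through estimates $\rho_h(x,y)$ of the level-$h$ squared distances. They are constructed in Lemma 5 and are deterministic once a short seed is fixed. With high probability they satisfy
$$\big|\rho_h(x,y)-\|f_x-f_y\|^2\big|\le 10^{-4}/n\qquad\text{for all } x,y\in V,\ h\in[H].\tag{3}$$

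**Algorithm 1** (ConstructTree)**.** Draw the seed, start with a single root, and set $N=\lceil10^6\beta^{-2H}\ln(nH)\rceil$. For $h=1,\dots,H$:

1. Draw $N$ fresh independent uniform vertices, each with *weight* $n/N$. Send them down the current tree using Algorithm 2.
2. For each node $v$ of depth $h-1$, let $X$ be the multiset of samples that reach $v$, and let $s$ be its weight.
   - Call $x\in X$ *dense* if the samples $y\in X$ with $\rho_h(x,y)\le10^{-3}/s$ have total weight at least $\beta s/2$.
   - Scan the dense samples $x$ in order. Give $v$ a new child with *representative* $x$ if $\rho_h(x,x')>1/s$ for the representative $x'$ of every existing child of $v$.

**Algorithm 2** (Oracle, on input $y$)**.** Start at the root. While the current node has children, say at depth $h$, move to the child whose representative $x$ minimizes $\rho_h(y,x)$. Break ties by order of creation. Return the path.

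The approximate cluster of a node is the set of vertices whose path visits it.

### 4.2 Linearity of the Spectral Gap

This subsection proves Lemma 2, which provides both the spectral gap and the concentration bound. Both come from an estimate on step functions.

**Lemma 1** (Oscillation)**.** *Let $h\in[H]$ and $S\in\mathcal P^h$. If $g$ is constant on every base cluster, then*
$$\max_S g-\min_S g\le\frac2\beta\sqrt{\frac{\mathcal E_S(g)}{\varphi_h|S|}}.$$

*Proof.* We use downward induction on $h$. For $h=H$ the left side is zero. For $h<H$, write $Y$ for the square root on the right. Let $S_1,\dots,S_r$ be the children of $S$, so $r\le1/\beta$. The interval $[\min_Sg,\max_Sg]$ is covered by the intervals $I_i=[\min_{S_i}g,\max_{S_i}g]$ and fewer than $r$ gaps between them. Let the gaps have lengths $\ell_1,\ell_2,\dots$

Each gap splits $S$ into two nonempty unions of children, so at least $d\varphi_h\beta|S|$ edges inside $S$ jump over it. The squared difference of $g$ along an edge is at least the sum of $\ell_j^2$ over the gaps it jumps. Hence $\varphi_h\beta|S|\sum_j\ell_j^2\le\mathcal E_S(g)$. By Cauchy–Schwarz,
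$$\sum_j\ell_j\le\sqrt{r/\beta}\;Y\le Y/\beta.$$

For the intervals, note that $\varphi_{h+1}|S_i|\ge\beta\varphi_h|S|/\gamma$ and $\sum_i\mathcal E_{S_i}(g)\le\mathcal E_S(g)$. The induction hypothesis and Cauchy–Schwarz give
$$\sum_i|I_i|\le\frac2\beta\sqrt{\frac{\gamma r}{\beta}}\;Y\le\frac{2\sqrt\gamma}{\beta^2}Y\le\frac Y\beta,$$
since $\gamma\le\beta^2/4$. Adding the two bounds completes the induction. □

**Lemma 2.** *The following hold at every level $h\in[H]$.*

*(a) Exactly $|\mathcal P^h|$ eigenvalues of $L$ are at most $\lambda$, and all others are at least $\sigma$.*

*(b) $\|(I-B)\Pi\|^2\le\varepsilon$ and $\|(I-\Pi)B\|^2\le\varepsilon$.*

*(c) Let $g\ne0$ lie in the range of $\Pi$, let $S\in\mathcal P^h$, and let $a\ge2\sqrt{\varepsilon/|S|}$. At most $8\lambda/(\varphi^2a^2)$ vertices $y\in S$ satisfy $|g(y)-Bg(y)|\ge a\|g\|$.*

*Proof.* On $S\in\mathcal P^h$, the function $Bf$ equals the mean of $\bar f$. So Lemma 1 and (1) give, for every $f$,
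$$\max_{y\in S}\,(\bar f(y)-Bf(y))^2\le\frac{36\,\mathcal E_S(f)}{\beta^2\varphi^2\varphi_h|S|}=\frac{0.9\,\mathcal E_S(f)}{\sigma|S|}.\tag{4}$$
The functions $f-\bar f$ and $\bar f-Bf$ are orthogonal, and $2/\varphi^2\le0.1/\sigma$. Therefore (1) and (4) yield
$$\|f-Bf\|^2\le\mathcal E_V(f)/\sigma.\tag{5}$$
On the other hand, if $f$ takes a constant value $a_S$ on each $S\in\mathcal P^h$, then
$$\mathcal E_V(f)\le\frac2d\sum_S a_S^2\,|E(S,V\setminus S)|\le\lambda\|f\|^2.\tag{6}$$

(a) The Rayleigh quotient of $L$ is at most $\lambda$ on the range of $B$, by (6), and at least $\sigma$ on its orthogonal complement, by (5). Since $\lambda<\sigma$, the claim follows from the min-max principle.

(b) For $f$ in the range of $\Pi$, (5) gives $\|(I-B)f\|^2\le(\lambda/\sigma)\|f\|^2$. For $f$ in the range of $B$, part (a) and (6) give $\sigma\|(I-\Pi)f\|^2\le\mathcal E_V(f)\le\lambda\|f\|^2$. Recall that $\lambda/\sigma\le\varepsilon$.

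(c) Normalize so that $\|g\|=1$. Then $\mathcal E_V(g)\le\lambda$. By (4), $|\bar g-Bg|\le\sqrt{\varepsilon/|S|}\le a/2$ everywhere on $S$. Each vertex in question therefore has $|g(y)-\bar g(y)|\ge a/2$, while $\|g-\bar g\|_S^2\le2\lambda/\varphi^2$ by (1). □

### 4.3 Approximating the Spectral Projector by Random Walks

Lemma 3 expresses $\Pi$ approximately through powers of $M$. For $j\ge1$ let
$$q_j(w)=\sum_{i=j}^{2j-1}\binom{2j-1}{i}w^i(1-w)^{2j-1-i}.$$
This is the probability of a majority of heads among $2j-1$ coins of bias $w$. A union bound over sets of $j$ coins shows that, for $w\in[0,1]$,
$$0\le q_j(w)\le(4w)^j,\qquad 0\le1-q_j(w)\le(4(1-w))^j.\tag{7}$$
Expanding the powers of $1-w$ gives
$$q_j(w)=\sum_{i=j}^{2j-1}a_{j,i}w^i,\qquad\text{where}\quad\sum_i|a_{j,i}|\le3^{2j-1}\le9^j.\tag{8}$$

**Lemma 3.** *Let $\sqrt{2\varepsilon}\le\theta\le1/16$, $\tau=\lfloor\theta/(\varepsilon\sigma)\rfloor$ and $W=M^{2\tau}$. The eigenvalues of $W$ are at least $1-\theta$ on the range of $\Pi$, and at most $e^{-\theta/(2\varepsilon)}\le\theta$ on its kernel. In particular, $\|\Pi-q_j(W)\|\le(4\theta)^j$ for all $j\ge1$.*

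*Proof.* An eigenvalue $z$ of $L$ corresponds to the eigenvalue $w=(1-z/2)^{2\tau}$ of $W$. If $z\le\lambda$, then $w\ge1-\tau\lambda\ge1-\theta$. Otherwise $z\ge\sigma$ by Lemma 2(a). As $\tau\ge\theta/(2\varepsilon\sigma)$, we then have
$$w\le e^{-\tau\sigma}\le e^{-\theta/(2\varepsilon)}\le2\varepsilon/\theta\le\theta.$$
The last claim follows from (7). □

### 4.4 Concentration of Vertices Around Their Centers

The next lemma bounds the spread of each individual cluster, with no dependence on the dimension of the embedding.

**Lemma 4.** *For every $h\in[H]$ and $S\in\mathcal P^h$,*
$$\sum_{x\in S}\|f_x-\mu_S\|^2\le600\sqrt\varepsilon/\beta.$$

*Proof.* Take $\tau$ and $W$ from Lemma 3 with $\theta=\sqrt{2\varepsilon}$. Then $2\gamma/\beta\le\theta\le\beta/200$. The vectors $e_T=\mathbb 1_T/\sqrt{|T|}$, for $T\in\mathcal P^h$, form an orthonormal basis of the range of $B$.

**Step 1: Other clusters have little influence on $S$.** Let $T\ne S$, and let their lowest common ancestor be at level $h-j$. The ancestor $T'$ of $T$ at level $h-j+1$ (which is $T$ itself if $j=1$) is disjoint from $S$. It satisfies $|T'|\le\beta^{1-j}|T|$ and $\phi_{\rm out}(T')\le C_0\gamma^j\varphi_h$.

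The vector $M^t\mathbb 1_T$ has entries in $[0,1]$, and for $t=0$ it is supported on $T'$. In each step, the mass that leaves $T'$ is therefore at most
$$\frac{|E(T',V\setminus T')|}{2d}\le\frac{\varepsilon\sigma}{4}\Big(\frac\gamma\beta\Big)^{j-1}|T|.$$
For $i<2j$ the matrix $W^i$ makes at most $4j\tau$ steps. Using $j\le2^{j-1}$, we obtain
$$\|W^ie_T\|_S^2\le\frac1{|T|}\sum_{x\notin T'}(W^i\mathbb 1_T)(x)\le j\theta\Big(\frac\gamma\beta\Big)^{j-1}\le\theta^j.$$
Lemma 3 and (8) now give
$$\|\Pi e_T\|_S\le\|\Pi-q_j(W)\|+\|q_j(W)e_T\|_S\le(4\theta)^j+9^j\theta^{j/2}\le(10\sqrt\theta)^j.$$
At most $\beta^{-j}$ clusters $T$ correspond to a given $j$. Hence
$$\sum_{T\ne S}\|\Pi e_T\|_S^2\le\sum_{j\ge1}(100\theta/\beta)^j\le200\theta/\beta.\tag{9}$$

**Step 2: Summing over $S$.** For $x\in S$ we have $\mu_S=B\mathbb 1_x$. This gives the orthogonal decomposition
$$f_x-\mu_S=(I-B)f_x+B(\Pi-I)\mathbb 1_x.$$
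By Lemma 2(b), the first term has squared norm at most
$$\varepsilon\|f_x\|^2\le2\varepsilon\|f_x-\mu_S\|^2+2\varepsilon/|S|.$$
For the second term, expand in the basis $(e_T)$ and use Lemma 2(b) and (9):
$$\sum_{x\in S}\|B(\Pi-I)\mathbb 1_x\|^2=\|(\Pi-I)e_S\|_S^2+\sum_{T\ne S}\|\Pi e_T\|_S^2\le\varepsilon+200\theta/\beta.$$
So the sum $\Delta$ in the statement satisfies $\Delta\le2\varepsilon\Delta+3\varepsilon+200\sqrt{2\varepsilon}/\beta$. As $\varepsilon\le1/4$, the claim follows. □

### 4.5 Distance Oracle

We now construct the estimates used by the algorithm.

**Lemma 5.** *From a seed of $\widetilde O(\gamma^{-O(H)})$ independent uniform elements of $\mathbb Z_{2d}$, one can define values $\rho_h(x,y)$ that satisfy (3) with probability at least $1-n^{-102}$. Given the seed, each value is computed deterministically in time $\widetilde O(\gamma^{-O(H)}n^{1/2+O(\varepsilon)})$.*

*Proof.* Fix $h$. Since $\|f_x-f_y\|^2=\Pi(x,x)-2\Pi(x,y)+\Pi(y,y)$, it suffices to estimate every entry of $\Pi$ to within $2\cdot10^{-5}/n$. Take $\tau$ and $W$ from Lemma 3 with $\theta=1/16$, and set
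$$b=\beta^{-H},\qquad m=\lceil64\varepsilon\ln n+\log_2(10^6b)\rceil.$$
Every cluster has at least $n/b$ vertices. Every eigenvalue $w$ of $W$ on the kernel of $\Pi$ satisfies $8w\le8e^{-1/(32\varepsilon)}\le e^{-1/(64\varepsilon)}$, and thus
$$(8w)^m\le1/n.\tag{10}$$

**Step 1: Walk distributions have small norm.** Let $p=M^{i\tau}\mathbb 1_x$ with $i\ge m$. As $p$ is a probability vector, $\|Bp\|^2=\sum_Sp(S)^2/|S|\le b/n$. By (10), $\|(I-\Pi)p\|^2\le1/n$. Lemma 2(b) then gives
$$\|p\|\le\|Bp\|+\|(I-B)\Pi p\|+\|(I-\Pi)p\|\le2\sqrt{b/n}+\sqrt\varepsilon\,\|p\|.$$
Consequently
$$W^i(x,x)=\|M^{i\tau}\mathbb 1_x\|^2\le9b/n\qquad\text{for all }x\in V,\ i\ge m.\tag{11}$$

**Step 2: $q_m(W)$ is entrywise close to $\Pi$.** Let $(u_l)$ be an orthonormal eigenbasis of $L$, with $Wu_l=w_lu_l$. On the range of $\Pi$, (7) gives $1-q_m(w_l)\le4^{-m}\le2^{-m}w_l^m$. On its kernel, (7) and (10) give $q_m(w_l)\le2^{-m}/n$. By Cauchy–Schwarz and (11),
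$$\begin{aligned}|(\Pi-q_m(W))(x,y)|&\le2^{-m}\sum_l\Big(w_l^m+\frac1n\Big)|u_l(x)u_l(y)|\\&\le2^{-m}\max_z\Big(W^m(z,z)+\frac1n\Big)\le\frac{10b}{2^mn}\le\frac{10^{-5}}n.\end{aligned}$$
By (8), it remains to estimate $W^i(x,y)$ for $m\le i<2m$ to within $\alpha/n$, where $\alpha=10^{-5}9^{-m}$.

**Step 3: Counting collisions.** We have $W^i(x,y)=\langle p,p'\rangle$ with $p=M^{i\tau}\mathbb 1_x$ and $p'=M^{i\tau}\mathbb 1_y$. Take $R\ge630\,b^{3/2}\sqrt n/\alpha^2$ pairwise independent samples from $p$. Independently of these, take $R$ pairwise independent samples from $p'$. Let $Z$ be the fraction of the $R^2$ cross pairs that coincide.

Then $\mathbb EZ=\langle p,p'\rangle$. Two collision indicators that share no sample are independent, so (11) gives
$$\operatorname{Var}Z\le\frac{\langle p,p'\rangle}{R^2}+\frac{\sum_z p(z)p'(z)\,(p(z)+p'(z))}{R}\le\frac{9b}{nR^2}+\frac{54b^{3/2}}{n^{3/2}R}\le\frac{\alpha^2}{10n^2}.$$
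By Chebyshev's inequality, $Z$ is accurate enough with probability at least $9/10$. We use the median of $O(\log(nmH))$ independent repetitions. A union bound over all $x,y,i,h$ gives (3) with the stated probability. The union bound allows all pairs $x,y$ to share the same randomness.

**Step 4: The seed.** A uniform string in $\mathbb Z_{2d}^{\,t}$ specifies a lazy walk of length $t$ from any vertex: $d$ of the symbols select neighbors, and the rest mean "stay". Choose the least $\nu$ for which $R=2^\nu-1$ is large enough. Draw $\nu$ independent uniform strings and form their $R$ nonempty subset sums. Each sum is uniform. The sums are pairwise independent, because one of any two distinct subsets contains a string that the other omits. The seed holds two such families for each level, each $i$ and each repetition.

Finally, $t\le2m\tau$, both $\tau$ and $b$ are $\gamma^{-O(H)}$, and $9^m=O(b^4n^{O(\varepsilon)})$. Thus $R=O(\gamma^{-O(H)}n^{1/2+O(\varepsilon)})$ and $m,\nu=O(\log(nb))$. Counting collisions by sorting gives the claimed bounds. □

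### 4.6 Correctness of the Hierarchical Clustering Oracle

Lemma 6 shows that Algorithm 1 finds one accurate representative per cluster. Lemma 7 bounds the number of vertices that Algorithm 2 then sends to a wrong child. In both lemmas we assume (3), fix $U\in\mathcal P^{h-1}$, write $u=|U|$, and use the level-$h$ embedding.

**Lemma 6** (Representatives)**.** *Suppose that, before round $h$ of Algorithm 1, a node $v$ of depth $h-1$ has an approximate cluster $\widehat U$ with $|U\triangle\widehat U|\le\beta u/100$. With probability at least $1-(nH)^{-190}$ over the samples of round $h$, the children of $v$ correspond bijectively to the children $S$ of $U$, and their representatives $x_S$ satisfy*
$$\|f_{x_S}-\mu_S\|\le0.05/\sqrt u.\tag{12}$$

*Proof.* Put $\eta=\beta u/100$. Call a vertex $x$ of a child $S$ of $U$ *good* if $\|f_x-\mu_S\|\le0.01/\sqrt u$. By Lemma 4, the number of vertices of $U$ that are not good is at most $6\cdot10^6\sqrt\varepsilon\,u/\beta^2\le\eta$.

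Let $Q_S$ be the set of good vertices in $S\cap\widehat U$, and let $J=\widehat U\setminus\bigcup_SQ_S$. Then $|Q_S|\ge98\eta$ and $|J|\le2\eta$.

Since $\eta\ge\beta^Hn/100$, Hoeffding's inequality shows that the sample weight of a fixed set differs from its size by more than $\eta$ with probability at most $2(nH)^{-200}$. Apply this to $\widehat U$, to $J$ and to every $Q_S$. With the stated probability:

- each $Q_S$ has weight at least $97\eta$;
- $J$ has weight at most $3\eta$;
- $0.98u\le s\le1.02u$, so the density threshold $\beta s/2$ lies in $[49\eta,51\eta]$.

Any $x,y\in Q_S$ satisfy $\rho_h(x,y)\le5\cdot10^{-4}/u\le10^{-3}/s$. So every sample in $Q_S$ is dense.

Conversely, the samples witnessing that some $x$ is dense cannot all lie in $J$. Hence some good $y$ has
$$\|f_x-f_y\|^2\le10^{-3}/s+10^{-4}/u\le0.04^2/u.$$
It follows that $f_x$ is within $0.05/\sqrt u$ of the center of a child of $U$.

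Two dense samples near the same center have $\rho_h\le0.02/u<1/s$. Two near different centers have $\rho_h\ge3/u>1/s$, by (2). The scan therefore selects exactly one dense sample near each center. □

**Lemma 7** (Misclassification)**.** *Let $S\ne T$ be children of $U$ whose representatives satisfy (12). The number of $y\in S$ with $\rho_h(y,x_T)\le\rho_h(y,x_S)$ is at most*
$$144\,C_0\,\varphi^{-2}\,\varphi_{h-1}\min(|S|,|T|).$$

*Proof.* Let $g=f_{x_S}-f_{x_T}$ and $\ell=\|\mu_S-\mu_T\|$. By (2) and (12),
$$\|g\|\ge0.95\,\ell\ge1.9/\sqrt u,\qquad \|f_{x_S}-\mu_S\|\le\|g\|/38.$$
Since $g$ lies in the range of $\Pi$, we have $\langle f_y,g\rangle=g(y)$. For $y\in S$ we also have $\langle\mu_S,g\rangle=Bg(y)$. Therefore
$$\|f_y-f_{x_T}\|^2-\|f_y-f_{x_S}\|^2=\|g\|^2+2\langle\mu_S-f_{x_S},g\rangle+2\big(g(y)-Bg(y)\big).$$

If $\rho_h(y,x_T)\le\rho_h(y,x_S)$, then by (3) the left side is at most $2\cdot10^{-4}/n\le\|g\|^2/100$. The middle term on the right has absolute value at most $\|g\|^2/19$. This forces
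$$|g(y)-Bg(y)|\ge0.45\|g\|^2\ge(\ell/3)\|g\|.$$
Lemma 2(c) applies with $a=\ell/3\ge1/(3\sqrt{|S|})$, and bounds the number of such $y$ by $72\lambda/(\varphi^2\ell^2)$. To finish, use $\lambda=2C_0\varphi_{h-1}$ and $\ell^{-2}\le\min(|S|,|T|)$. □

**Proof of Theorem 2.**

*Correctness.* Fix a seed satisfying (3). We show by induction on $h$ that, unless an application of Lemma 6 fails, the nodes of depth $h$ correspond to the clusters of $\mathcal P^h$ as in Definition 3. The root corresponds to $V$ with no error.

Let $U\in\mathcal P^{h-1}$. Note that $D\gamma=3.75\beta\varepsilon\le\beta/100$. For $h\ge2$, the induction hypothesis gives
$$|U\triangle\widehat U|\le D\gamma\,\varphi_{h-1}|U|\le\varphi_{h-1}\,\beta|U|/100,\tag{13}$$
and for $h=1$ the left side is zero. The samples of round $h$ are independent of $\widehat U$. So Lemma 6 applies and extends the correspondence to the children of $U$.

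Let $S$ be such a child. A vertex of $S\triangle\widehat S$ lies in $U\triangle\widehat U$, or lies in $S$ and is sent to a sibling, or lies in a sibling and is sent to $S$. There are fewer than $1/\beta$ siblings, so (13) and Lemma 7 give
$$|S\triangle\widehat S|\le\Big(\frac1{100}+\frac{288C_0}{\beta\varphi^2}\Big)\varphi_{h-1}|S|\le D\varphi_{h-1}|S|.$$

Lemma 6 is applied at most $nH$ times. Together with Lemma 5, the failure probability is at most $2n^{-102}$. Queries use no new randomness, so their answers are consistent.

*Time and space.* Each level of the tree has at most $N=\widetilde O(\gamma^{-O(H)})$ nodes. A query evaluates $\rho$ at most $HN$ times, and preprocessing evaluates it $O(H^2N^2)$ times. Between queries we store only the tree and the seed. The bounds follow from Lemma 5.

*Random bits.* The algorithm draws $\widetilde O(\gamma^{-O(H)})$ uniform elements of $V$ and $\mathbb Z_{2d}$. Generate each one by reducing a random $O(\log(nd/\gamma^H))$-bit integer modulo $n$ or $2d$. This changes their joint distribution by at most $n^{-102}$ in total variation. The overall failure probability is at most $3n^{-102}\le n^{-100}$. □

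### 4.7 Bounding Dasgupta Cost

**Proof of Corollary 1.** We ignore loops, which cost the same in every tree. We compare both costs with
$$\Phi=d\sum_{h=0}^H\varphi_h\sum_{U\in\mathcal P^h,\ |U|\ge2}|U|^2.$$

*The oracle's tree costs at most $4D\Phi$.* Every cluster $U$ has $|U\triangle\widehat U|<|U|$. So $|\widehat U|\le2|U|$, and singletons are recovered exactly and contribute nothing.

Let $U\in\mathcal P^h$ with $h<H$. An edge with lowest common ancestor $\widehat U$ leaves $\widehat S$ for some child $S$ of $U$. The number of such edges is at most
$$\sum_S\big(|E(S,V\setminus S)|+d\,|S\triangle\widehat S|\big)\le(C_0+D)\,d\varphi_h|U|\le2Dd\varphi_h|U|.$$
For $h=H$ the number is at most $d|\widehat U|/2\le d|U|$, which obeys the same bound because $D\varphi\ge1$. Each of these edges costs $|\widehat U|\le2|U|$.

*Every tree costs at least $\beta\Phi/8$.* Fix a tree and let $c(e)$ be the cost of an edge $e$ in it. Let $U\in\mathcal P^h$ with $|U|\ge2$. The maximal subtrees with at most $|U|/2$ leaves cut $U$ into pieces of size at most $|U|/2$. Since $\phi_{\rm in}(U)\ge\varphi_h$, at least $d\varphi_h|U|/2$ edges join different pieces, and each has $c(e)>|U|/2$. Hence
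$$d\varphi_h|U|^2\le2\sum_{e\subseteq U:\ |U|<2c(e)}|U|.\tag{14}$$

If a set occurs as a cluster at several levels, keep only its deepest occurrence. This retains at least half of $\Phi$, because $\varphi_{h-1}\le\varphi_h/2$. The distinct clusters containing a fixed edge $e$ form a chain in which each size is at most $1-\beta$ times the previous one. Those smaller than $2c(e)$ therefore have total size at most $2c(e)/\beta$. Summing (14) gives $\Phi/2\le(4/\beta)\sum_ec(e)$.

The approximation factor is thus at most $32D/\beta=O(\beta^{-2}\varphi^{-2})$. □
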